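\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[T1]{fontenc}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\X}{\mathbb{X}}
\newcommand{\LG}{\Lambda^{\mathcal{G}}}
\newcommand{\LF}{\Lambda^{\mathcal{F}}}
\newcommand{\LB}{\Lambda^{\mathcal{B}}}
\newcommand{\LJ}{\Lambda^{\mathcal{J}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Redundancy of Minimal Local Grammar-Based Codes with
  Elias-Type Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A minimal local grammar-based code describes a string by the grammar
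  that is shortest when written one symbol at a time. D\k{e}bowski
  proved that such codes are universal. We determine how fast they
  approach the entropy rate $h$. Suppose that the $r$-th non-terminal
  takes $\log r+a\log(\log r+1)+O(1)$ bits, where $a>1$. For every
  stationary source with a finite alphabet and finite excess entropy,
  the expected length of the minimal code for $n$ symbols is
  \[
    nh+nh\,\frac{(a-1)\log\log n+\log\log\log n}{\log n}
    +O\left(\frac{n}{\log n}\right).
  \]
  The formula is the same for unrestricted grammars and for flat
  ones. Its lower half holds for all stationary sources. Its upper half
  follows from an inequality for individual strings, proved by randomly
  thinning a rank list. For irreducible aperiodic Markov chains with
  $h>0$, we also evaluate the minimal block code to the same precision.
  The numerator is then $(a-\frac12)\log\log n$ if the varentropy rate
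  is positive and $a\log\log n$ if it is zero.
\end{abstract}

\section{Introduction}
\label{secIntroduction}

A grammar-based code compresses a string by transmitting a context-free
grammar that generates this string and no other \cite{KiefferYang00}.
The simplest way of transmitting a grammar is to fix a prefix-free code
for its symbols and to list the rules one after another. This is the
local encoder of D\k{e}bowski \cite{Debowski11,Debowski22}. Minimizing
its output over all grammars, over flat grammars, or over block grammars
gives three minimal codes. They are of interest because their mutual
information is bounded in terms of their vocabulary, which connects them
with power laws of natural language.

The main theorem of \cite{Debowski22}, Theorem 3 there, states that the
minimal block code is universal. The two shorter codes are therefore
universal too. The proof builds on the block coding of Neuhoff and
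Shields \cite{NeuhoffShields98} and on the harmonic bound, by which the
$r$-th largest probability is at most $1/r$. The theorem gives no rate.
For sources with finite excess entropy, its proof yields a redundancy of
$O(n\log\log n/\log n)$ bits, with a constant that involves the alphabet
size in place of the entropy rate. It leaves open whether this order is
right and whether the three codes differ.

Upper bounds of this order are familiar in the field. Kieffer and Yang
\cite{KiefferYang00} proved one for irreducible grammars with another
encoder, relative to finite-state sources; see also
\cite{OchoaNavarro19}. Ga\'nczorz \cite{Ganczorz18} bounded the entropy
of any parsing into $O(n/\log n)$ phrases by the $k$-th order empirical
entropy plus $O(n(k+\log\log n)/\log n)$. He also showed that the term
linear in $k$ is unavoidable for a wide family of parsers. Redundancy
$O(n/\log n)$ is achieved by structured grammar-based codes
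\cite{KiefferYang02} and, for memoryless and Markov sources, by the LZ78
code \cite{LouchardSzpankowski97,Savari97}. An exact coefficient of
$n\log\log n/\log n$ is known for the fixed-database Lempel--Ziv code on
Markov sources \cite{Wyner97}. We know of no such evaluation for minimal
grammar-based codes. A lower bound for them has to cover every grammar,
and a closely related minimization is NP-hard \cite{CharikarOthers05}.

In this paper we evaluate the minimal codes up to $O(n/\log n)$ bits. We
assume that the $r$-th non-terminal is written with
$\log r+a\log(\log r+1)+O(1)$ bits for some $a>1$. The encoder
constructed in \cite{Debowski22} from the Elias delta code
\cite{Elias75} has $a=2$. Put
\begin{align}
  \label{Epsilon}
  \epsilon_n:=\frac{(a-1)\log\log n+\log\log\log n}{\log n}.
\end{align}
After the definitions in Section \ref{secMinimalCodes}, we proceed as
follows.
\begin{itemize}
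\item In Section \ref{secLowerBound}, we show that the expected length
  of every minimal code is at least $(1+\epsilon_n)nh-O(n/\log n)$ for
  every stationary source with entropy rate $h$.

\item In Section \ref{secThinned}, we prove an upper bound for flat
  grammars and individual strings with the same factor $1+\epsilon_n$.
  This is the main construction of the paper. The harmonic bound alone
  loses $a\log\log n$ bits per phrase. We recover almost $\log\log n$ of
  them by using only a sparse random part of the rank list.

\item In Section \ref{secSources}, we combine the two bounds. For
  stationary sources with finite excess entropy, both the unrestricted
  and the flat minimal code have expected length
  $(1+\epsilon_n)nh+O(n/\log n)$, and there is an almost sure version.
  Ergodicity is not needed. We also find the maximal pointwise
  redundancy of these codes relative to finite-state sources.

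\item In Section \ref{secBlock}, we evaluate the minimal block code for
  irreducible aperiodic Markov chains with $h>0$. For $a=2$, its
  redundancy is asymptotically $3/2$ times that of the other two codes
  if the varentropy rate is positive, and twice that if it is zero.
\end{itemize}
Section \ref{secConclusion} closes the paper. Appendix \ref{secMaximal}
contains a standard maximal inequality.

Several ingredients have older roots. The lower bound uses Shannon's
computation of capacity for symbols of unequal cost \cite{Shannon48}.
Phrases of nearly equal probability go back to Tunstall
\cite{Tunstall67}, and the advantage of dictionaries that allow several
parsings was studied by Savari \cite{Savari99}. Selecting substrings by
a pseudorandom test of their content is known from file comparison
\cite{Manber94}. The constant $\frac12$ for the block code reflects the
term $-\frac12\log k$ in the optimal coding of $k$-blocks without prefix
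constraints \cite{SzpankowskiVerdu11,KontoyiannisVerdu14}.

\section{Minimal codes}
\label{secMinimalCodes}

Section \ref{secGrammars} sets out the framework of \cite{Debowski22}.
Section \ref{secRedundancy} states the main result.

\subsection{Grammars and their lengths}
\label{secGrammars}

Logarithms are binary and $[z]_+:=\max\{z,0\}$. The terminal alphabet
$\X$ has $m\ge 2$ elements. Non-terminals are the numbers
$\mathbb{N}=\{1,2,\ldots\}$, and $0$ serves as a comma. We write
$x_i^j:=x_ix_{i+1}\cdots x_j$.

\begin{definition}[classes of grammars]
  A straight-line grammar consists of a vocabulary $S(1),\ldots,S(V)$,
  where $V\ge0$ and $S(r)\in(\X\cup\{1,\ldots,r-1\})^*$, and of a primary
  rule in $(\X\cup\{1,\ldots,V\})^*$. It produces the string obtained
  from the primary rule by repeatedly replacing each $r$ with $S(r)$.
  The grammar is flat if all $S(r)$ lie in $\X^*$. It is a block grammar
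  if, for some $k$, all $S(r)$ lie in $\X^k$ and the primary rule is a
  string of non-terminals with a border of fewer than $k$ terminals on
  each side. These three classes are denoted $\mathcal{G}$,
  $\mathcal{F}$, and $\mathcal{B}$.
\end{definition}

Throughout, $\psi:\X\cup\{0\}\cup\mathbb{N}\to\{0,1\}^*$ is a
prefix-free code. Its lengths $\norm{r}:=\abs{\psi(r)}$ equal a constant
$c_1$ on $\X\cup\{0\}$ and satisfy $c_1\le\norm{1}\le\norm{2}\le\cdots$.

\begin{definition}[order of a code]
  Let $a>1$. The code $\psi$ has order at most $a$ if the difference
  \begin{align}
    \norm{r}-\log r-a\log(\log r+1),\qquad r\in\mathbb{N},
  \end{align}
  is bounded above. It has order $a$ if this difference is bounded.
\end{definition}
\noindent\emph{Remark:} The proper codes of \cite{Debowski22} are exactly
the codes of order at most $2$. Codes of every order $a>1$ exist by the
Kraft inequality.

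\begin{definition}[minimal code length]
  The local encoder applies $\psi$ to the number $V$ and then to each
  symbol of $S(1),\ldots,S(V)$ and of the primary rule, closing each of
  these $V+1$ rules with $\psi(0)$. For
  $\mathcal{J}\in\{\mathcal{G},\mathcal{F},\mathcal{B}\}$, we denote by
  $\LJ(x)$ the least output length over the grammars in $\mathcal{J}$
  that produce $x$.
\end{definition}
Thus $\LJ(x)$ is the length of the code word $B^{\mathcal{J}}_\psi(x)$ of
\cite{Debowski22}. The empty vocabulary is always available, so for
$x\in\X^n$ we have
\begin{align}
  \label{Trivial}
  \LG(x)\le\LF(x)\le\LB(x)\le c_1(n+2).
\end{align}

\subsection{Redundancy}
\label{secRedundancy}

Besides (\ref{Epsilon}), we use the abbreviations
\begin{align}
  \ell:=\log n,\qquad L:=\floor{\ell\log\ell}.
\end{align}
The length $n$ is assumed to exceed a threshold. Unless we say
otherwise, this threshold and the constants in $O(\cdot)$ depend only on
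$m$, $a$, and $\psi$.

For a process over $\X$, let $P(u):=P(X_1^{\abs{u}}=u)$ and
$\iota(u):=-\log P(u)$. For a stationary process
$(X_i)_{i\in\mathbb{Z}}$ with entropy rate $h$, put
\begin{align}
  \Delta(k):=H(X_1^k)-kh=I(X_{-\infty}^0;X_1^k).
\end{align}
This sequence is nondecreasing, and its limit $\Delta(\infty)$ is the
excess entropy. A stationary hidden Markov source with $K$ states has
$\Delta(\infty)\le\log K$.

\begin{theorem}
  \label{theoMain}
  Let $\psi$ have order $a$ and let
  $\mathcal{J}\in\{\mathcal{G},\mathcal{F}\}$. For every stationary
  process over $\X$,
  \begin{align}
    \label{MainMean}
    -O\left(\frac{n}{\ell}\right)
    \le\E\LJ(X_1^n)-(1+\epsilon_n)nh
    \le O\left(\frac{n(1+\Delta(L))}{\ell}\right).
  \end{align}
  If $\Delta(\infty)<\infty$, then also
  \begin{align}
    \label{MainAS}
    \LJ(X_1^n)=(1+\epsilon_n)\,\iota(X_1^n)+O(n/\ell)\quad\text{a.s.},
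  \end{align}
  where the constant in (\ref{MainAS}) may depend on the realization.
\end{theorem}
\noindent\emph{Remark:} If only $\Delta(k)=o(\log k)$, then
(\ref{MainMean}) still gives the expected redundancy
$((a-1)h+o(1))\,n\log\log n/\log n$. Some condition on the source is
necessary, since no code has a redundancy rate valid for all ergodic
sources \cite{Shields93}.

The proof is completed in Section \ref{secSources}. We will use two
classical facts about an incomplete distribution $Q$ on $\X^n$, that is,
a nonnegative function whose sum is at most one. The first is
$\E[-\log Q(X_1^n)]\ge H(X_1^n)$. The second is Barron's inequality
\cite{Barron85b}, a case of Markov's inequality:
\begin{align}
  \label{Barron}
  P\bigl(\iota(X_1^n)>-\log Q(X_1^n)+2\ell\bigr)\le n^{-2}.
\end{align}

\section{Lower bound}
\label{secLowerBound}

A minimal grammar uses no non-terminal larger than $n$, and it contains
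few commas. This leaves room in the Kraft inequality, and the room
suffices to shorten all code words by a common factor.

\begin{theorem}
  \label{theoLower}
  Let $\psi$ have order $a$. There is an incomplete distribution $Q_n$
  on $\X^n$ such that for all $x\in\X^n$,
  \begin{align}
    \label{Lower}
    \LG(x)\ge(1+\epsilon_n)\,[-\log Q_n(x)]-O(n/\ell).
  \end{align}
\end{theorem}

\begin{proof}
  Fix a minimal grammar for each $x\in\X^n$, and let $V$ be its
  vocabulary size. Every non-terminal occurs in some rule, since
  otherwise deleting it and renumbering would shorten the output. The
  Kraft inequality and monotonicity give $\norm{r}\ge\log r$. Hence
  $\log V!\le c_1(n+2)$ by (\ref{Trivial}). So $V=O(n/\ell)$, and in
  particular $V\le n$.

  Let $\delta:=\epsilon_n-c_2/\ell$ for a constant $c_2>0$ to be chosen.
  Then $\delta\sim(a-1)(\log\ell)/\ell$ and
  $2^{\delta\ell}=2^{-c_2}\ell^{a-1}\log\ell$. Consider
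  \begin{align}
    R_n:=\sum_{r\in\X\cup\{0,\ldots,n\}}
    2^{-\norm{r}}\bigl(2^{\delta\norm{r}}-1\bigr).
  \end{align}
  Each fixed term tends to zero. For $1\le j\le\ell+1$, the terms with
  $2^{j-1}\le r<2^j$ have $\norm{r}=j+a\log j+O(1)$ and sum to
  $O(j^{-a}2^{\delta j})$. We distinguish three ranges of $j$.
  \begin{itemize}
  \item The range $j\le1/\delta$ contributes $o(1)$ by dominated
    convergence.
  \item The range $1/\delta<j\le\ell/2$ contributes
    $O(\delta^{a-1}2^{\delta\ell/2})=o(1)$.
  \item The range $j>\ell/2$ contributes
    $O(\ell^{-a}2^{\delta\ell}/\delta)$.
  \end{itemize}
  Thus $\limsup_n R_n\le C2^{-c_2}$, where $C$ does not depend on $c_2$.
  Fix $c_2$ so that $R_n\le2^{-c_1-1}$ for large $n$.

  On $\X\cup\{0,\ldots,n\}$, put $q(r):=2^{-(1-\delta)\norm{r}}$ for
  $r\ne0$ and $q(0):=\frac12 2^{-(1-\delta)c_1}$. The sum of these
  weights is at most $1+R_n-2^{-c_1-1}\le1$. Let $Q_n(x)$ be the product
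  of $q$ over the symbols that the local encoder writes for the grammar
  of $x$. These symbol sequences are distinct and form a prefix-free
  set, because the first symbol announces the number of commas that
  follow. Hence $Q_n$ is an incomplete distribution. The symbol $0$
  occurs at most $V+2$ times, so
  \begin{align}
    \label{Shortened}
    -\log Q_n(x)\le(1-\delta)\LG(x)+V+2.
  \end{align}
  Multiply by $1+\epsilon_n$. Since
  $(1+\epsilon_n)(1-\delta)\le1+c_2/\ell$, the claim follows from
  (\ref{Trivial}).
\end{proof}

\noindent\emph{Remark:} For an arbitrary proper $\psi$, take
$\delta=A/\ell$ with any fixed $A>0$. Then $R_n\to0$ by dominated
convergence, so (\ref{Shortened}) holds for large $n$. The bound on $V$
does not depend on $A$. Hence $(\E\LG(X_1^n)-nh)\,\ell/n\to\infty$ for
every stationary source with $h>0$. So no proper local encoder attains
the redundancy $O(n/\log n)$ of structured codes on any such source.

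\section{Thinned rank lists}
\label{secThinned}

This section proves an upper bound for individual strings. A measure
will mean a function $Q:\X^*\to[0,1]$ that equals $1$ on the empty string
and satisfies $Q(u)=\sum_{y\in\X}Q(uy)$. In the next statement, one may
think of $\tau_j$ as the information in $x_1^j$ and of $f_i$ as the cost
of forgetting the past at position $i$.

\begin{theorem}
  \label{theoUpper}
  Let $\psi$ have order at most $a$. Let $x\in\X^n$, let $Q$ be a
  measure, and let real numbers $0=\tau_0\le\tau_1\le\cdots\le\tau_n$
  and $f_0,\ldots,f_{n-1}\ge0$ satisfy
  \begin{align}
    \label{Hypothesis}
    -\log Q(x_{i+1}^j)\le\tau_j-\tau_i+f_i
    \qquad\text{for }0\le i<j\le n,\ j-i\le L.
  \end{align}
  Then, with $F:=n+\sum_{i<n}f_i$,
  \begin{align}
    \LF(x)\le(1+\epsilon_n)\tau_n+O(F/\ell).
  \end{align}
\end{theorem}

The proof follows four lemmas. We will cut $x$ into phrases that carry
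slightly less than $\ell$ bits each, so that the vocabulary is cheap.
Section \ref{secScores} ranks strings of all lengths in a single list.
Section \ref{secWindows} offers $W$ possible positions for each cut.
Section \ref{secThinning} shows that this freedom allows us to take
almost all phrases from a fraction $p$ of the list, which divides their
ranks by about $1/p$. Section \ref{secFlat} assembles the grammar.

We fix the data of Theorem \ref{theoUpper}, set $f_n:=0$, and put
\begin{align}
  c:=\log m+2,\qquad W:=2\ceil{\ell/\log\ell},\qquad p:=8/W.
\end{align}
The factor $1+\epsilon_n$ will come from the identity
\begin{align}
  \label{Overhead}
  a\log\ell+\log p=\ell\epsilon_n+O(1).
\end{align}

\subsection{Scores}
\label{secScores}

Strings of different lengths are not disjoint events, so the harmonic
bound does not apply to them directly. We replace $-\log Q$ by a score
for which it holds up to a constant factor.

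For a string $u$ with $Q(u)>0$, call $b(u):=\floor{-\log Q(u)}$ its
level. Let $d(u)$ be the number of prefixes of $u$ of level $b(u)$. Both
$u$ and the empty string count as prefixes. The score of $w\in\X^*$ is
\begin{align}
  s(w):=\min_{w=uv,\ Q(u)>0}\bigl[b(u)+2\log d(u)+(c-1)\abs{v}\bigr]\ge0.
\end{align}

\begin{lemma}
  \label{lemScores}
  For every real $z$, at most $2^{z+4}$ strings have score at most $z$.
\end{lemma}

\begin{proof}
  The strings with given values of $b$ and $d$ form a prefix-free set,
  and each has measure greater than $2^{-b-1}$. So there are at most
  $2^{b+1}$ of them. Summing over $0\le b\le z-2\log d-(c-1)\abs{v}$, and
  then over $d$ and $v$, we obtain at most
  \begin{align*}
    2^{z+2}\sum_{d\ge1}d^{-2}\sum_{v\in\X^*}(2m)^{-\abs{v}}\le2^{z+4}.
  \end{align*}
\end{proof}

Next we remove the large jumps of $\tau$. Put
\begin{align}
  \label{Sigma}
  \sigma_j:=\min_{0\le j'\le j}\bigl[\tau_{j'}+c(j-j')\bigr].
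\end{align}
Then $\sigma_0=0$ and $\sigma_j=\min\{\tau_j,\sigma_{j-1}+c\}$. Hence
$\sigma_j\le\tau_j$ and $0\le\sigma_j-\sigma_{j-1}\le c$.

\begin{lemma}
  \label{lemClock}
  There are numbers $g_0,\ldots,g_n\in[0,2\log(L+1)]$ such that
  \begin{align}
    \label{ScoreBound}
    s(x_{i+1}^j)\le\sigma_j-\sigma_i+f_i+g_j
    \qquad\text{for }0\le i<j\le n,\ j-i\le L.
  \end{align}
  Moreover, $\sum_{j\in J}g_j=O(n)$ for every set $J$ of positions whose
  values $\sigma_j$ differ pairwise by at least $1$.
\end{lemma}

\begin{proof}
  For each $j$, fix a minimizer $j'$ in (\ref{Sigma}) and define
  \begin{align}
    \label{Gj}
    g_j:=\max_{1\le d\le\min\{L,j'\}+1}
    \bigl[2\log d-(\tau_{j'}-\tau_{j'-d+1})-(j-j')\bigr]_+.
  \end{align}
  If $j'\le i$, then $\sigma_i\le\tau_{j'}+c(i-j')=\sigma_j-c(j-i)$.
  Taking $u$ empty in the definition of the score gives
  (\ref{ScoreBound}). If $j'>i$, take $u:=x_{i+1}^{j'}$ and
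  $d:=d(u)\le j'-i+1$. The possibly empty prefix $x_{i+1}^{j'-d+1}$ has
  the same level as $u$. Hence (\ref{Hypothesis}) gives
  \begin{align*}
    s(x_{i+1}^j)\le\tau_{j'-d+1}-\tau_i+f_i+2\log d+(c-1)(j-j').
  \end{align*}
  This implies (\ref{ScoreBound}), because $\tau_i\ge\sigma_i$ and
  $\sigma_j=\tau_{j'}+c(j-j')$.

  For the last claim, let $d$ attain the maximum in (\ref{Gj}). The
  inequality $[z]_+\le2\cdot2^{z/2}$ and the monotonicity of $\tau$ yield
  \begin{align*}
    g_j\le2\sum_{\nu=j'-d+1}^{j'}2^{-(\tau_{j'}-\tau_\nu+j-j')/2}
    \le2\sum_{\nu:\ \tau_\nu\le\sigma_j}2^{-(\sigma_j-\tau_\nu)/(2c)}.
  \end{align*}
  When we sum over $j\in J$, each $\nu\in\{0,\ldots,n\}$ contributes at
  most the geometric sum $2/(1-2^{-1/(2c)})$.
\end{proof}

\subsection{Windows}
\label{secWindows}

We now choose the positions where cuts will be allowed. An averaging
argument keeps the costs $f_j+g_j$ small at these positions.

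\begin{lemma}
  \label{lemWindows}
  There are sets $A_0,\ldots,A_N\subset\{0,\ldots,n\}$ of size $W$, with
  $\max A_{k-1}<\min A_k$, that have the following properties, where
  $e_k:=\max_{j\in A_k}(f_j+g_j)$.
  \begin{enumerate}
  \item[(a)] $N\le\sigma_n/\ell+O(n/(\ell\log\ell))$ and
    $\sum_ke_k=O(F/\ell)$.
  \item[(b)] If $i\in A_{k-1}$ and $j\in A_k$, then $j-i\le L$ and
    $\sigma_j-\sigma_i\le\ell-2W$. Also $\max A_0\le L$ and
    $\min A_N\ge n-L$.
  \item[(c)] All but $O(n/(\ell\log\ell))$ indices $k\in\{1,\ldots,N\}$
    are wide, meaning that $\sigma_j-\sigma_i\ge\ell/4$ for all
    $i\in A_{k-1}$ and $j\in A_k$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Put $y_j:=\sigma_j+j/\log\ell$ and $\kappa:=c+3$. For
  $0\le\nu\le U:=\floor{y_n/\kappa}$, let the tick $j_\nu$ be the first
  $j$ with $y_j\ge\kappa\nu$. The increments of $y$ are at most $c+1$,
  so
  \begin{align}
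    \label{Ticks}
    \kappa\nu\le y_{j_\nu}<\kappa\nu+c+1.
  \end{align}
  Thus $y$ grows by more than $2$ between consecutive ticks. If
  $\sigma_{j_\nu}-\sigma_{j_{\nu-1}}<1$, then
  $j_\nu-j_{\nu-1}>\log\ell$. There are at most $n/\log\ell$ such ticks,
  and each has $g_{j_\nu}=O(\log\ell)$. The last claim of Lemma
  \ref{lemClock} applies to the remaining ticks. Therefore
  \begin{align}
    \label{TickSum}
    \sum_{\nu=0}^U(f_{j_\nu}+g_{j_\nu})=O(F).
  \end{align}

  Let $M:=\floor{\ell/\kappa}-3W$. For an offset
  $o\in\{0,\ldots,M-1\}$ and $k\ge0$, the $k$-th run consists of the
  ticks $j_\nu$ with $o+kM\le\nu<o+kM+2W$. We keep only the complete
  runs and number them $k=0,\ldots,N$. There is at least one, since
  $y_n\ge n/\log\ell$. A given tick lies in a run for at most $2W$
  offsets. By (\ref{TickSum}), we can fix an offset for which the sum of
  $f_j+g_j$ over all runs is $O(FW/M)$.

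  Let $A_k$ consist of the $W$ ticks of the $k$-th run with the least
  values of $f_j+g_j$. Then $We_k$ is at most the sum over this run, so
  $\sum_ke_k=O(F/M)=O(F/\ell)$. Also $N\le y_n/(\kappa M)$, where
  $\kappa M=\ell-O(\ell/\log\ell)$. Since $\sigma_n\le cn$, this proves
  (a).

  For $i\in A_{k-1}$ and $j\in A_k$, inequality (\ref{Ticks}) gives
  \begin{align*}
    \ell/2\le\kappa(M-2W)\le y_j-y_i\le\kappa(M+2W)\le\ell-2W.
  \end{align*}
  The upper bound also holds for $i=0$ and $j\in A_0$. It holds for
  $i\in A_N$ and $j=n$ as well, because run $N+1$ is incomplete. This
  proves (b). If $k$ is not wide, the lower bound shows that
  $\min A_k-\max A_{k-1}\ge(\ell\log\ell)/4$. These gaps are disjoint,
  which proves (c).
\end{proof}

\subsection{Thinning}
\label{secThinning}

The next lemma lowers the scores of a random fraction $p$ of the strings
by $\log(1/p)$ and finds a parsing made almost entirely of such strings.
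It rests on a familiar property of random bipartite graphs of large
constant average degree: any two halves of the sides are joined by an
edge. No independence between different pairs of windows is needed.

\begin{lemma}
  \label{lemThinning}
  There are a function $t\ge0$ on the nonempty strings of length at most
  $L$ and positions $i_k\in A_k$, $0\le k\le N$, with the following
  properties.
  \begin{enumerate}
  \item[(a)] For every $z\ge0$, at most $2^{z+7}$ strings satisfy
    $t(w)\le z$.
  \item[(b)] $t(w)\le s(w)+\log L$ for all $w$.
  \item[(c)] For all but $O(n/(\ell\log\ell))$ indices $k\ge1$, the pair
    $(i,j)=(i_{k-1},i_k)$ satisfies
    \begin{align}
      \label{Link}
      t(x_{i+1}^j)\le\sigma_j-\sigma_i+e_{k-1}+e_k+\log p.
    \end{align}
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $s^\circ(w)$ be the least score of a nonempty string $u$ such that
  $w$ is a prefix of $uuu\cdots$. Mark each nonempty string of length at
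  most $L$ independently with probability $p$, and put
  \begin{align*}
    t(w):=
    \begin{cases}
      \min\{s^\circ(w)+\log L,\ [s(w)+\log p]_+\}&\text{if $w$ is marked},\\
      s^\circ(w)+\log L&\text{otherwise}.
    \end{cases}
  \end{align*}
  Property (b) holds because $s^\circ(w)\le s(w)$.

  Each $u$ accounts for $L$ strings $w$. So by Lemma \ref{lemScores}, at
  most $2^{z+4}$ strings have $s^\circ(w)+\log L\le z$. For an integer
  $z\ge0$, the number of marked strings with $s(w)+\log p\le z$ is
  binomial with mean at most $2^{z+4}$. By Chebyshev's inequality, it
  exceeds $2^{z+5}$ with probability at most $2^{-z-4}$. With probability
  at least $7/8$, this happens for no integer $z\ge0$. In that case (a)
  holds, since $2^{z+4}+2^{\ceil{z}+5}\le2^{z+7}$ for real $z\ge0$.

  Call $(i,j)\in A_{k-1}\times A_k$ a link if it satisfies (\ref{Link}).
  Fix a wide $k$ and sets $I\subset A_{k-1}$ and $J\subset A_k$ of size
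  $W/2$. We claim that $I\times J$ contains no link with probability at
  most $\exp(-2W)$.

  Suppose first that the strings $x_{i+1}^j$ for $(i,j)\in I\times J$ are
  all distinct. If one of them is marked, then its pair is a link. This
  follows from (\ref{ScoreBound}), since the right-hand side of
  (\ref{Link}) is positive for wide $k$. The probability that none is
  marked equals $(1-p)^{W^2/4}\le\exp(-2W)$.

  Suppose next that $x_{i+1}^j=x_{i'+1}^{j'}$ for two pairs in
  $I\times J$ with $i<i'$. Since $i'<j$, the two occurrences overlap, so
  $x_{i+1}^j$ is a prefix of $uuu\cdots$ for $u=x_{i+1}^{i'}$. By
  (\ref{ScoreBound}) and $\sigma_j-\sigma_{i'}\ge\ell/4$,
  \begin{align*}
    t(x_{i+1}^j)&\le\sigma_{i'}-\sigma_i+f_i+g_{i'}+\log L\\
    &\le\sigma_j-\sigma_i+e_{k-1}-\ell/4+3\log(L+1).
  \end{align*}
  For large $n$, this makes $(i,j)$ a link regardless of the marks. The
  claim is proved.

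  Call $k$ good if it is wide and every such product $I\times J$ contains
  a link. A wide index fails to be good with probability at most
  $4^W\exp(-2W)\le\exp(-W/2)$. By Markov's inequality, with probability
  at least $1/2$, at most $2N\exp(-W/2)$ wide indices fail. Fix marks for
  which both this and (a) hold. By Lemma \ref{lemWindows}, all but
  $O(n/(\ell\log\ell))$ indices are then good.

  It remains to choose the positions. Let $A'_0:=A_0$. If $k$ is good,
  let $A'_k$ be the set of $j\in A_k$ linked to some $i\in A'_{k-1}$.
  Otherwise let $A'_k:=A_k$. By induction, each $A'_k$ has at least $W/2$
  elements, since for good $k$ no link joins $A'_{k-1}$ to
  $A_k\setminus A'_k$. Pick any $i_N\in A'_N$. Going backwards, pick
  $i_{k-1}\in A'_{k-1}$, linked to $i_k$ whenever $k$ is good. This gives
  (c).
\end{proof}

\subsection{The flat grammar}
\label{secFlat}

\begin{proof}[Proof of Theorem \ref{theoUpper}]
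  Take $t$ and $i_0,\ldots,i_N$ from Lemma \ref{lemThinning}, and let
  $w_k:=x_{i_{k-1}+1}^{i_k}$. Call $k$ heavy if $e_{k-1}+e_k>W$. By Lemma
  \ref{lemWindows}(a), there are $O(F/(\ell W))$ heavy indices.

  If $k$ is not heavy, we use $w_k$ as a single phrase. By
  (\ref{ScoreBound}) and Lemma \ref{lemWindows}(b), it satisfies
  \begin{align}
    \label{Light}
    s(w_k)\le\ell-W.
  \end{align}
  If $k$ is heavy, we cut $w_k$ at all interior positions in one residue
  class modulo $L_0:=\floor{\ell/(2\log m)}$. We choose the class with the
  least sum of $f_i$. This gives $O(\log\ell)$ phrases of length at most
  $L_0$. By (\ref{ScoreBound}) and Lemma \ref{lemThinning}(b), the sum of
  $t$ over these phrases is at most
  \begin{align}
    \label{Heavy}
    \sigma_{i_k}-\sigma_{i_{k-1}}+e_{k-1}
    +\frac{1}{L_0}\sum_{i_{k-1}<i<i_k}f_i+O(\log^2\ell).
  \end{align}

  The vocabulary consists of the distinct phrases, sorted by
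  nondecreasing $t$. The primary rule spells $x_1^{i_0}$ and
  $x_{i_N+1}^n$ with terminals and names each phrase between them by its
  non-terminal. By (\ref{Light}) and Lemma \ref{lemScores}, the
  vocabulary size is at most
  \begin{align*}
    2^{\ell-W+4}+2m^{L_0}\le16n2^{-W}+2\sqrt{n}.
  \end{align*}
  Each entry costs at most $c_1(L+1)$ bits, and each border has at most
  $L$ terminals. So everything except the non-terminals of the primary
  rule costs $O(n/\ell)$ bits.

  By Lemma \ref{lemThinning}(a), a phrase $w$ has rank at most
  $\min\{2^{t(w)+7},n\}$. Its non-terminal therefore costs at most
  $t(w)+a\log\ell+O(1)$ bits. If $k$ is not heavy and satisfies
  (\ref{Link}), then by (\ref{Overhead}) the cost of $w_k$ is at most
  \begin{align}
    \label{Basic}
    \sigma_{i_k}-\sigma_{i_{k-1}}+e_{k-1}+e_k+\ell\epsilon_n+O(1).
  \end{align}
  There are $O(n/(\ell\log\ell))$ other indices that are not heavy. For
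  each, the cost exceeds (\ref{Basic}) by at most $O(\log\ell)$, by
  (\ref{ScoreBound}) and Lemma \ref{lemThinning}(b). For the heavy
  indices, (\ref{Heavy}) shows that the total excess over (\ref{Basic})
  is at most
  \begin{align*}
    \frac{F}{L_0}+O\left(\frac{F\log^2\ell}{\ell W}\right)=O(F/\ell).
  \end{align*}
  We now sum over $k$. Lemma \ref{lemWindows}(a), together with
  $\ell\epsilon_n=O(\log\ell)$ and $\sigma_n\le cn$, gives
  \begin{align*}
    \LF(x)\le\sigma_n+N\bigl(\ell\epsilon_n+O(1)\bigr)+O(F/\ell)
    \le(1+\epsilon_n)\sigma_n+O(F/\ell).
  \end{align*}
  Since $\sigma_n\le\tau_n$, the proof is complete.
\end{proof}

\section{Classes of sources}
\label{secSources}

We now make two choices of $Q$, $\tau$, and $f$. Section
\ref{secStationary} treats stationary processes, and Section
\ref{secFiniteState} treats individual strings compared with finite-state
models.

\subsection{Stationary sources}
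\label{secStationary}

For a stationary process, define $\rho_0:=1$ and
\begin{align}
  \rho_k:=\frac{P(X_1^k|X_{-\infty}^0)}{P(X_1^k)},
\end{align}
so that $\E\log\rho_k=\Delta(k)$. We need a maximal inequality of the
kind used by Barron \cite{Barron85}. It is proved in Appendix
\ref{secMaximal}.

\begin{lemma}
  \label{lemMaximal}
  For every $k\ge0$, we have $\E\rho_k^{-1}\le1$ and
  $\E\max_{0\le j\le k}\log\rho_j\le2\Delta(k)+3$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{theoMain}]
  By (\ref{Trivial}), it suffices to bound $\LG$ from below and $\LF$ from
  above. The lower bound in (\ref{MainMean}) follows from Theorem
  \ref{theoLower} and $\E[-\log Q_n(X_1^n)]\ge H(X_1^n)\ge nh$. The lower
  bound in (\ref{MainAS}) follows from Theorem \ref{theoLower},
  inequality (\ref{Barron}), and the Borel--Cantelli lemma.

  For the upper bounds, let $T$ be the shift and put
  \begin{align*}
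    Q:=P,\qquad
    \tau_j:=-\log P(X_1^j|X_{-\infty}^0),\qquad
    f_i:=\Bigl(\max_{0\le k\le L}\log\rho_k\Bigr)\circ T^i.
  \end{align*}
  Almost surely these numbers are finite and
  $\tau_j-\tau_i=-\log P(X_{i+1}^j|X_{-\infty}^i)$. So (\ref{Hypothesis})
  holds for $x=X_1^n$. We have $\E\tau_n=nh$, and Lemma \ref{lemMaximal}
  gives $\E F\le n(2\Delta(L)+4)$. Taking expectations in Theorem
  \ref{theoUpper} completes the proof of (\ref{MainMean}).

  If $\Delta(\infty)<\infty$, then $\sup_k\log\rho_k$ is integrable by
  Lemma \ref{lemMaximal} and monotone convergence. The Birkhoff ergodic
  theorem then gives $F=O(n)$ almost surely. Moreover,
  $\tau_n=\iota(X_1^n)-\log\rho_n$ and $P(\rho_n^{-1}>n^2)\le n^{-2}$.
  Hence almost surely $\tau_n\le\iota(X_1^n)+2\ell$ for all large $n$.
  Theorem \ref{theoUpper} now yields the upper bound in (\ref{MainAS}).
\end{proof}

\subsection{Finite-state sources}
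\label{secFiniteState}

A $K$-state source is a measure of the form
\begin{align}
  P(x_1^n)=\sum_{z_0,\ldots,z_n}\pi(z_0)\prod_{i=1}^n\pi(x_i,z_i|z_{i-1}),
\end{align}
where the states $z_i$ range over $\{1,\ldots,K\}$. The initial
distribution and the transition probabilities are arbitrary.

\begin{corollary}
  \label{corFiniteState}
  Let $\psi$ have order at most $a$. For every $K\ge1$, every $K$-state
  source $P$, and every $x\in\X^n$,
  \begin{align}
    \label{FiniteState}
    \LF(x)\le(1+\epsilon_n)[-\log P(x)]+O\left(\frac{n\log(2K)}{\ell}\right).
  \end{align}
  If $\psi$ has order $a$ and $\mathcal{J}\in\{\mathcal{G},\mathcal{F}\}$,
  then, with $P$ ranging over the $K$-state sources,
  \begin{align}
    \label{MaxRedundancy}
    \max_{x\in\X^n}\sup_P\bigl[\LJ(x)+\log P(x)\bigr]
    =\epsilon_nn\log m+O\left(\frac{n\log(2K)}{\ell}\right).
  \end{align}
\end{corollary}
\noindent\emph{Remark:} A Markov model of order $k$ whose first $k$
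symbols are uniform has at most $m^{k+1}$ states. So (\ref{FiniteState})
implies $\LF(x)\le(1+\epsilon_n)nH_k(x)+O(n(k+1)/\ell)$ for all $k$ at
once, where $H_k(x)$ is the $k$-th order conditional empirical entropy.
With $a=2$, this covers every proper code. By the conditional criterion
\cite[Theorem 1]{Debowski22}, it also recovers the universality of the
flat and unrestricted codes for all stationary ergodic sources.

\begin{proof}
  We may assume that $P(x)>0$. Let $Q$ be the average of the $K$ measures
  obtained by starting the source in each of its states. A conditional
  measure $P(\cdot|x_1^i)$ is a mixture of the same $K$ measures, so it is
  at most $KQ$. Thus (\ref{Hypothesis}) holds with
  $\tau_j:=-\log P(x_1^j)$ and $f_i:=\log K$. This proves
  (\ref{FiniteState}).

  For the upper bound in (\ref{MaxRedundancy}), apply (\ref{FiniteState})
  to $P$ if $P(x)\ge m^{-n}$, and to the uniform memoryless source
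  otherwise. For the lower bound, take $P$ uniform, average over $x$, and
  apply Theorem \ref{theoLower}.
\end{proof}

\section{The block code}
\label{secBlock}

In this section, $(X_i)_{i\in\mathbb{Z}}$ is a stationary, irreducible,
aperiodic Markov chain on $\X$ with $h>0$. Constants may depend on the
chain. Its varentropy rate is
$\xi:=\lim_{k\to\infty}\operatorname{Var}\iota(X_1^k)/k$. We put
$\gamma:=1/2$ if $\xi>0$ and $\gamma:=0$ if $\xi=0$.

\begin{theorem}
  \label{theoBlock}
  Let $\psi$ have order $a$. For such a chain, both almost surely and in
  expectation,
  \begin{align}
    \label{Block}
    \LB(X_1^n)=nh+(a-\gamma)\,nh\,\frac{\log\log n}{\log n}
    +O\left(\frac{n}{\log n}\right).
  \end{align}
\end{theorem}

Section \ref{secSpectrum} collects the estimates that we need, and
Section \ref{secBlockLength} gives the proof.

\subsection{Block probabilities}
\label{secSpectrum}

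We use three standard properties of the chain, cf.\
\cite{KontoyiannisVerdu14}. First, the Markov property gives
\begin{align}
  \label{Additive}
  \iota(uv)=\iota(u)+\iota(v)+O(1)\qquad\text{whenever }P(uv)>0.
\end{align}
Second, by the Poisson equation, $\iota(X_1^k)-kh$ differs by $O(1)$ from
a martingale with bounded stationary increments of variance $\xi$. Thus
$\iota(X_1^k)=kh+O(1)$ if $\xi=0$. In every case, Azuma's inequality gives
a constant $C$ such that
\begin{align}
  \label{Azuma}
  P\bigl(\abs{\iota(X_1^k)-kh}\ge z\bigr)\le C\exp\bigl(-z^2/(Ck)\bigr),
  \qquad z\ge0.
\end{align}
Third, if $\xi>0$, then the distribution function of
$(\iota(X_1^k)-kh)/\sqrt{k\xi}$ is uniformly within $O(k^{-1/2})$ of the
standard normal one. This is the Berry--Esseen theorem for finite Markov
chains \cite{Nagaev61}.

Let $\mu_b:=P(\floor{\iota(X_1^k)}=b)$. At most $\mu_b2^{b+1}$ blocks of
length $k$ have level $b$, that is, satisfy $\floor{\iota(w)}=b$. Put
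$\theta:=(\log m)/c_1$. The code $\psi$ has at least $m+1$ words of length
$c_1$, so $0<\theta<1$. We have
\begin{align}
  \label{Spectrum}
  \max_b\mu_b=O(k^{-\gamma}),\qquad
  \sum_b\mu_b^{1-\theta}=O(k^{\gamma\theta}).
\end{align}
Indeed, for $\xi=0$ only $O(1)$ levels occur. For $\xi>0$, the first
estimate follows from the Berry--Esseen bound. For the second, divide the
levels into intervals of length $\lceil\sqrt{k}\rceil$. By H\"older's
inequality, an interval of probability $\mu$ contributes
$O(k^{\theta/2}\mu^{1-\theta})$. By (\ref{Azuma}), the sum of
$\mu^{1-\theta}$ over the intervals is bounded.

\begin{lemma}
  \label{lemZ}
  Let $\psi$ have order $a$. Uniformly over all lists $S(1),\ldots,S(V)$
  of distinct $k$-blocks,
  \begin{align}
    Z:=\sum_{r=1}^VP(S(r))^{1-\theta}\,2^{-\theta\norm{r}}
    =O\bigl(k^{-(a-\gamma)\theta}\bigr).
  \end{align}
\end{lemma}

\begin{proof}
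  The blocks with $r\le2^{kh/4}$ have total probability at most
  $P(\iota(X_1^k)<kh/2)+2^{-kh/4}$, which is exponentially small in $k$ by
  (\ref{Azuma}). By the H\"older and Kraft inequalities, so is their
  contribution to $Z$.

  For $r>2^{kh/4}$, we have
  $2^{-\theta\norm{r}}=O(r^{-\theta}k^{-a\theta})$. A sum of $r^{-\theta}$
  over at most $z$ distinct positive integers is at most
  $z^{1-\theta}/(1-\theta)$. So the remaining blocks of level $b$
  contribute
  \begin{align*}
    O\bigl(k^{-a\theta}\,2^{-b(1-\theta)}(\mu_b2^{b+1})^{1-\theta}\bigr)
    =O\bigl(k^{-a\theta}\mu_b^{1-\theta}\bigr).
  \end{align*}
  Now sum over $b$ and use (\ref{Spectrum}).
\end{proof}

\subsection{Code length}
\label{secBlockLength}

\begin{proof}[Proof of Theorem \ref{theoBlock}]
  By (\ref{Azuma}), we have $\abs{\iota(X_1^n)-nh}\le n^{2/3}$ with
  probability $1-O(n^{-2})$, and hence almost surely for all large $n$.

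  \emph{Upper bound.} Let $k:=\floor{(\ell-2\ell^{2/3})/h}$. Cut $X_1^n$
  into $N=\floor{n/k}=nh/\ell+O(n\ell^{-4/3})$ blocks and a right border.
  Let the vocabulary list the blocks that occur, by nonincreasing
  probability. By (\ref{Spectrum}), the rank of a block $w$ is at most
  \begin{align*}
    \sum_{b\le\iota(w)}\mu_b2^{b+1}=O\bigl(2^{\iota(w)}k^{-\gamma}\bigr).
  \end{align*}
  The rank is also at most $n$. So $w$ costs at most
  $\iota(w)+(a-\gamma)\log\ell+O(1)$ bits. By (\ref{Additive}), the
  primary rule costs at most
  $\iota(X_1^n)+(a-\gamma)nh(\log\ell)/\ell+O(n/\ell)$.

  It remains to show that the vocabulary has $O(n/\ell^2)$ entries. At
  most $n2^{-\ell^{2/3}}$ blocks satisfy $\iota(w)\le kh+\ell^{2/3}$. Let
  $z:=\floor{\ell}$. The number of other entries is at most the number
  $Y_z$ of pairs $(i,k')$ with
  \begin{align*}
    0\le i<2^{z+1},\qquad 1\le k'\le(z+1)/h,\qquad
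    \iota(X_{i+1}^{i+k'})>k'h+z^{2/3}.
  \end{align*}
  By (\ref{Azuma}), we have $\E Y_z=O(2^zz^{-4})$. Markov's inequality and
  the Borel--Cantelli lemma show that almost surely $Y_z\le2^zz^{-2}$ for
  large $z$. This proves the upper bound in both senses.

  \emph{Lower bound.} Fix a minimal block grammar for each $x\in\X^n$ with
  $P(x)>0$. By minimality, its $V$ vocabulary entries are distinct and all
  are used. Let $k$ be its block length, taken as $n+1$ if $V=0$. Let
  $r_1,\ldots,r_N$ be the non-terminals of its primary rule, and let $D$ be
  the total number of terminals in all its rules. Then
  \begin{align}
    \label{BlockCost}
    \LB(x)\ge c_1D+\sum_{i=1}^N\norm{r_i}.
  \end{align}
  The grammar is determined by five integers in $\{0,\ldots,n+1\}$, namely
  $k$, $V$, $N$, and the two border lengths, together with the $D$
  terminals and $r_1,\ldots,r_N$. Suppose that $q$ is a probability
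  distribution on $\{1,\ldots,V\}$ determined by the vocabulary. Then
  \begin{align*}
    x\mapsto(n+2)^{-5}\,m^{-D}\prod_{i=1}^Nq(r_i)
  \end{align*}
  is an incomplete distribution. We take $q(r)$ proportional, in turn, to
  $1$, to $2^{-\norm{r}}$, and to $P(S(r))^{1-\theta}2^{-\theta\norm{r}}$.
  In the second case, the normalizing sum is at most
  $1-2^{-c_1}=:2^{-\beta}$, where $\beta>0$. Recall that
  $\log m=\theta c_1$. By (\ref{Barron}) and (\ref{BlockCost}), with
  probability $1-O(n^{-2})$ the string $x=X_1^n$ satisfies
  $\abs{\iota(x)-nh}\le n^{2/3}$ and
  \begin{align}
    \label{CodeI}
    \iota(x)&\le\theta c_1D+N\ell+O(\ell),\\
    \label{CodeII}
    \iota(x)&\le\LB(x)-(1-\theta)c_1D-\beta N+O(\ell),\\
    \label{CodeIII}
    \iota(x)&\le\theta\LB(x)+(1-\theta)\sum_{i=1}^N\iota(S(r_i))
              +N\log Z+O(\ell).
  \end{align}
  The term $N\log Z$ is read as zero if $N=0$.

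  Take such an $x$. We may assume that $\LB(x)\le nh+anh(\log\ell)/\ell$,
  since otherwise the lower bound holds. Then (\ref{CodeII}) gives
  $D+N=O(n(\log\ell)/\ell)$, and so (\ref{CodeI}) gives
  \begin{align}
    \label{ManyBlocks}
    N\ge nh/\ell-O(n(\log\ell)/\ell^2).
  \end{align}
  Also $kN\ge n-D\ge n/2$. By (\ref{Additive}), we have
  $\sum_i\iota(S(r_i))\le\iota(x)+O(N)$. Insert this and Lemma \ref{lemZ}
  into (\ref{CodeIII}), divide by $\theta$, and use $k\ge n/(2N)$. For some
  constant $C'$, we obtain
  \begin{align*}
    \LB(x)\ge\iota(x)+N\bigl[(a-\gamma)\log(n/N)-C'\bigr]-O(\ell).
  \end{align*}
  For large $n$, the right-hand side increases with $N$ throughout the
  range $N=O(n(\log\ell)/\ell)$. So we may substitute (\ref{ManyBlocks}),
  which gives the lower bound in (\ref{Block}) with probability
  $1-O(n^{-2})$. It holds almost surely for large $n$ by the
  Borel--Cantelli lemma, and in expectation because $\LB\ge0$.
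\end{proof}

\section{Conclusion}
\label{secConclusion}

Universality does not distinguish between the three minimal local codes,
but their redundancy does. Take the Elias encoder and an irreducible
aperiodic Markov chain with $h>0$. In units of $nh\log\log n/\log n$, the
block code asymptotically wastes $3/2$ or $2$, whereas the flat and
unrestricted codes waste $1$. Phrases of variable length therefore improve
the leading term of the redundancy. Nested rules save at most
$O(n/\log n)$ further bits, for every stationary source with finite excess
entropy.

Three questions remain. We have not identified the term of order
$n/\log n$, which is the largest scale on which flat and unrestricted
grammars could differ for these sources. We have evaluated the block code
only for Markov chains. Finally, when $\Delta(k)$ grows like $\log k$ or
faster, as under Hilberg's law, the two bounds in (\ref{MainMean}) no
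longer determine the leading term.

\begin{thebibliography}{99}

\bibitem{KiefferYang00} J.~C. Kieffer and E.-H. Yang, ``Grammar-based
  codes: A new class of universal lossless source codes,'' \emph{IEEE
  Trans. Inform. Theory}, vol.~46, pp.~737--754, 2000.

\bibitem{Debowski11} {\L}.~D\k{e}bowski, ``On the vocabulary of
  grammar-based codes and the logical consistency of texts,'' \emph{IEEE
  Trans. Inform. Theory}, vol.~57, pp.~4589--4599, 2011.

\bibitem{Debowski22} {\L}.~D\k{e}bowski, ``Local grammar-based coding
  revisited,'' arXiv:2209.13636. Theorem numbers refer to the extended
  version.

\bibitem{NeuhoffShields98} D.~L. Neuhoff and P.~C. Shields, ``Simplistic
  universal coding,'' \emph{IEEE Trans. Inform. Theory}, vol.~44,
  pp.~778--781, 1998.

\bibitem{OchoaNavarro19} C.~Ochoa and G.~Navarro, ``RePair and all
  irreducible grammars are upper bounded by high-order empirical
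  entropy,'' \emph{IEEE Trans. Inform. Theory}, vol.~65, pp.~3160--3164,
  2019.

\bibitem{Ganczorz18} M.~Ga\'nczorz, ``Entropy bounds for grammar
  compression,'' arXiv:1804.08547, 2018.

\bibitem{KiefferYang02} J.~C. Kieffer and E.-H. Yang, ``Structured
  grammar-based codes for universal lossless data compression,''
  \emph{Commun. Inform. Syst.}, vol.~2, pp.~29--52, 2002.

\bibitem{LouchardSzpankowski97} G.~Louchard and W.~Szpankowski, ``On the
  average redundancy rate of the Lempel-Ziv code,'' \emph{IEEE Trans.
  Inform. Theory}, vol.~43, pp.~2--8, 1997.

\bibitem{Savari97} S.~A. Savari, ``Redundancy of the Lempel-Ziv
  incremental parsing rule,'' \emph{IEEE Trans. Inform. Theory}, vol.~43,
  pp.~9--21, 1997.

\bibitem{Wyner97} A.~J. Wyner, ``The redundancy and distribution of the
  phrase lengths of the fixed-database Lempel-Ziv algorithm,'' \emph{IEEE
  Trans. Inform. Theory}, vol.~43, pp.~1452--1464, 1997.

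\bibitem{CharikarOthers05} M.~Charikar, E.~Lehman, D.~Liu, R.~Panigrahy,
  M.~Prabhakaran, A.~Sahai, and A.~Shelat, ``The smallest grammar
  problem,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, pp.~2554--2576,
  2005.

\bibitem{Elias75} P.~Elias, ``Universal codeword sets and representations
  of the integers,'' \emph{IEEE Trans. Inform. Theory}, vol.~21,
  pp.~194--203, 1975.

\bibitem{Shannon48} C.~E. Shannon, ``A mathematical theory of
  communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp.~379--423 and
  623--656, 1948.

\bibitem{Tunstall67} B.~P. Tunstall, ``Synthesis of noiseless compression
  codes,'' Ph.D. dissertation, Georgia Institute of Technology, 1967.

\bibitem{Savari99} S.~A. Savari, ``Variable-to-fixed length codes and
  plurally parsable dictionaries,'' in \emph{Proc. Data Compression
  Conference}, 1999.

\bibitem{Manber94} U.~Manber, ``Finding similar files in a large file
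  system,'' in \emph{Proc. USENIX Winter Technical Conference}, 1994.

\bibitem{SzpankowskiVerdu11} W.~Szpankowski and S.~Verd\'u, ``Minimum
  expected length of fixed-to-variable lossless compression without prefix
  constraints,'' \emph{IEEE Trans. Inform. Theory}, vol.~57,
  pp.~4017--4025, 2011.

\bibitem{KontoyiannisVerdu14} I.~Kontoyiannis and S.~Verd\'u, ``Optimal
  lossless data compression: Non-asymptotics and asymptotics,''
  \emph{IEEE Trans. Inform. Theory}, vol.~60, pp.~777--795, 2014. See also
  arXiv:1212.2668.

\bibitem{Shields93} P.~C. Shields, ``Universal redundancy rates do not
  exist,'' \emph{IEEE Trans. Inform. Theory}, vol.~39, pp.~520--524, 1993.

\bibitem{Barron85b} A.~R. Barron, ``Logically smooth density estimation,''
  Ph.D. dissertation, Stanford University, 1985.

\bibitem{Barron85} A.~R. Barron, ``The strong ergodic theorem for
  densities: Generalized Shannon-McMillan-Breiman theorem,'' \emph{Ann.
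  Probab.}, vol.~13, pp.~1292--1303, 1985.

\bibitem{Nagaev61} S.~V. Nagaev, ``More exact statement of limit theorems
  for homogeneous Markov chains,'' \emph{Theory Probab. Appl.}, vol.~6,
  pp.~62--81, 1961.

\end{thebibliography}

\appendix

\section{Maximal inequality}
\label{secMaximal}

\begin{proof}[Proof of Lemma \ref{lemMaximal}]
  We have
  \begin{align*}
    \E\bigl[\rho_{j+1}^{-1}\bigm|X_{-\infty}^j\bigr]
    =\rho_j^{-1}\sum_yP(X_{j+1}=y|X_1^j)\le\rho_j^{-1},
  \end{align*}
  where $y$ ranges over the symbols with $P(X_{j+1}=y|X_{-\infty}^j)>0$.
  So $(\rho_j^{-1})$ is a nonnegative supermartingale, and
  $\E\rho_k^{-1}\le1$.

  Let $z\ge0$. On the event that $j\le k$ is the first index with
  $\log\rho_j>z+1$, the conditional Markov inequality gives
  \begin{align*}
    P\bigl(\log\rho_k\le z\bigm|X_{-\infty}^j\bigr)\le2^z\rho_j^{-1}\le1/2.
  \end{align*}
  Summing over $j$, we obtain
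  $P(\max_{j\le k}\log\rho_j>z+1)\le2P(\log\rho_k>z)$. Integrating over $z$
  yields
  \begin{align*}
    \E\max_{0\le j\le k}\log\rho_j\le1+2\,\E[\log\rho_k]_+.
  \end{align*}
  Finally,
  $\E[\log\rho_k]_+=\Delta(k)+\E[\log\rho_k^{-1}]_+
  \le\Delta(k)+\E\rho_k^{-1}\le\Delta(k)+1$.
\end{proof}

\end{document}
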